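# On the Optimal Rate of Training GANs with Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization makes the Optimal Transport (OT) loss of a Generative Adversarial Network (GAN) smooth. Sanjabi, Ba, Razaviyayn and Lee used this to prove that stochastic gradient descent with an approximate discriminator approaches stationarity. Their guarantee needs $O(\lambda^{-1}\eta^{-4})$ generator gradients to reach gradient norm $\eta$, so it deteriorates for a small regularization weight $\lambda$. In this work, we show that with the same assumptions and discriminator oracle, $O\big(\eta^{-3}(\eta+\sqrt\lambda)^{-1}\big)$ gradients and $O(\eta^{-2})$ discriminator calls suffice. Both counts stay bounded as $\lambda\to0$. We also prove that the number of gradients is optimal up to a constant among all randomized algorithms, even with an exact discriminator and the squared Euclidean cost. For that cost, both results extend to the Sinkhorn divergence.

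## 1 Introduction

A Wasserstein GAN [2] fits a generator by minimizing a transport cost between generated samples and data. This cost is not smooth in the generator parameters, and a common remedy is to regularize the transport plan with a weight $\lambda>0$. Regularization biases the learned model, so one would like $\lambda$ to be small. We ask how much a small $\lambda$ must slow down training.

Sanjabi et al. [1] assume that the cost of each pair of points is $L_0$-Lipschitz and $L_1$-smooth in the parameters. They show that the regularized loss is smooth with constant
$$L=L_1+L_0^2/\lambda .$$
Their main result [1, Theorem 4.2] states that $T$ steps of stochastic gradient descent (SGD), each using an $\epsilon$-accurate discriminator, give squared gradient norm $O(\sqrt{L/T})+O(\epsilon/\lambda)$.

The term $L_0^2/\lambda$ measures how fast the optimal plan can move. However, the plan moves only when doing so lowers the loss. Its motion therefore does not limit the step size, and the extra decrease can pay for the noise that the motion creates in a variance-reduced estimator. We show that this accounting gives the optimal rate.

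### 1.1 Related works and contributions

Let $\Delta$ bound the initial suboptimality. Consider the range $\lambda\le L_0^2/L_1$, where regularization dominates $L$, and define
$$Q_*=\frac{L_0^2L_1\Delta}{\eta^3\,(\eta+\sqrt{\lambda L_1})}.\tag{1}$$
Our contributions are the following.

- We reach gradient norm $\eta$ with $O(Q_*)$ backward passes through the generator (Theorem 4.2 and Corollary 4.2.1).
- We prove that $\Omega(Q_*)$ backward passes are necessary (Theorem 5.1).
- We extend both bounds to the Sinkhorn divergence, by bounding the curvature of its self-transport term uniformly in $\lambda$ (Theorem 4.3).

The table compares orders of complexity, with gradient variance at most $L_0^2$.

| Method | Backward passes | Discriminator calls |
|---|---|---|
| Mini-batch SGD, as analyzed in [1] | $L_0^4\Delta/(\lambda\eta^4)$ | $L_0^2\Delta/(\lambda\eta^2)$ |
| SPIDER [5] with smoothness constant $L$ | $L_0^3\Delta/(\lambda\eta^3)$ | $L_0^2\Delta/(\lambda\eta^2)$ |
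| This work | $Q_*$ | $L_1\Delta/\eta^2$ |

The second row is the optimal rate for general mean-square smooth objectives [6]. We improve it by a factor of order at least $\sqrt{L/L_1}$. Tight rates are also known for general nonconvex–strongly-concave games [7], and they diverge as the strong concavity vanishes. Those rates include the discriminator's steps, whereas we follow [1] in treating the discriminator as an oracle.

Several ingredients come from earlier work. Majorizing a minimum by freezing its minimizer is classical; see [11]. Our recursive estimator is that of SARAH and SPIDER [4, 5], applied to the semi-dual gradient [3, 16]. Allen-Zhu and Yuan [8] and Allen-Zhu [9] showed that variance reduction for finite sums can depend on the product of upper and lower curvature bounds. This is the closest precedent for our upper bound. Recursive estimators have also been used in difference-of-convex programming [10]. These analyses assume regularity of the sampled functions or their gradients. Here the samples are coupled by a marginal constraint, and we control them through the plan. Our lower bound builds on chains hidden by random rotations [6, 12, 13]. Peng, Tang and Jia [14] also spread a hidden direction over many components, for individually smooth finite sums.

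## 2 Background

### 2.1 The regularized objective

Let $\mathbf q$ be any latent distribution, and let the data distribution $\mathbf p$ have finite support $\mathcal Y\subset\mathbb R^d$. For $\theta\in\mathbb R^n$ write $c_\theta(x,y)=c(G_\theta(x),y)$, assumed integrable in $x\sim\mathbf q$. A *kernel* $\pi$ assigns to each $x$ a probability vector $\pi_x$ on $\mathcal Y$. It is *feasible* if $\mathbb E_x\pi_x=\mathbf p$. The objective is
$$h_\lambda(\theta)=\min_{\pi\text{ feasible}}H(\pi,\theta),\qquad H(\pi,\theta)=\mathbb E_x\Big[\sum_y\pi_x(y)c_\theta(x,y)+\lambda I(\pi_x)\Big],$$
where $I(w)=\sum_yw_y\log(w_y/\mathbf p_y)$ (KL) or $I(w)=\frac12\sum_yw_y^2/\mathbf p_y$ (norm-2).

Both regularizers are 1-strongly convex in $\ell_1$ on the simplex. Hence $H(\cdot,\theta)$ is $\lambda$-strongly convex in the norm $\|\pi\|_{\mathbf q}=(\mathbb E_x\|\pi_x\|_1^2)^{1/2}$, and it has a unique feasible minimizer $\pi^*(\theta)$. We use the hypotheses of [1, Theorem 3.1] throughout.

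**Assumption 1.** *For all $x,y$, the gradient $\nabla_\theta c_\theta(x,y)$ has norm at most $L_0$ and is $L_1$-Lipschitz in $\theta$. Moreover, $h_\lambda(\theta_0)-\inf h_\lambda\le\Delta$.*

### 2.2 The discriminator oracle

The dual objective is
$$\mathbb E_{\mathbf q}\phi-\mathbb E_{\mathbf p}\psi-\mathbb E_{\mathbf q\times\mathbf p}\,f_\lambda\big(\phi(x)-\psi(y)-c_\theta(x,y)\big),\tag{2}$$
with $f_\lambda(v)=\lambda e^{v/\lambda-1}$ for KL and $f_\lambda(v)=v_+^2/(2\lambda)$ for norm-2. As in [1], an *$\epsilon$-accurate* oracle returns $(\phi,\psi)$ for which (2) is at least $h_\lambda(\theta)-\epsilon$. From its answer we form
$$\pi^\psi_x=\arg\min_{w}\sum_yw_y\big(c_\theta(x,y)+\psi(y)\big)+\lambda I(w),\qquad g(x)=\sum_y\pi_x^\psi(y)\nabla_\theta c_\theta(x,y),\tag{3}$$
where $w$ ranges over probability vectors. For KL, $\pi_x^\psi$ is a softmax. Computing $g(x)$ requires comparing $G_\theta(x)$ with the data points, followed by one backward pass through the generator. We write $\sigma^2$ for a uniform bound on the variance of $g(x)$. One can always take $\sigma=L_0$.

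## 3 One-sided smoothness of the generative objective

We first show that the upper curvature of $h_\lambda$ does not involve $\lambda$, and that motion of the plan gives additional descent. Define
$$R(\theta,\theta')=\frac{L_1}2\|\theta'-\theta\|^2+\frac\lambda2\|\pi^*(\theta')-\pi^*(\theta)\|_{\mathbf q}^2 .$$

**Theorem 3.1.** *The function $h_\lambda$ is continuously differentiable, with $\nabla h_\lambda(\theta)=\mathbb E_x\sum_y\pi_x^*(\theta)(y)\nabla_\theta c_\theta(x,y)$. For all $\theta,\theta'$,*
$$h_\lambda(\theta')+R(\theta,\theta')\le h_\lambda(\theta)+\langle\nabla h_\lambda(\theta),\theta'-\theta\rangle+L_1\|\theta'-\theta\|^2.\tag{4}$$

The proof is in Appendix A. It follows that $L$ can be replaced by $L_1$ in the guarantee for the unmodified algorithm of [1].

**Corollary 3.1.1.** *Run SGD with any estimator whose conditional bias is at most $\delta$ and whose conditional variance is at most $\sigma^2$. With step size $\min\{1/L_1,\sqrt{2\Delta/(L_1\sigma^2T)}\}$,*
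$$\frac1T\sum_{t<T}\mathbb E\|\nabla h_\lambda(\theta_t)\|^2\le\frac{2L_1\Delta}T+\sigma\sqrt{\frac{8L_1\Delta}T}+\delta^2 .$$

## 4 Reaching stationarity at the optimal rate

Corollary 3.1.1 discards the plan term in $R$. The next lemma shows that the same $R$ controls how much the gradient estimator changes in one step.

**Lemma 4.1.** *Let $g$ and $g'$ be given by (3), using $\epsilon$-accurate answers at $\theta$ and $\theta'$. Put $\delta=L_0\sqrt{2\epsilon/\lambda}$. Then*
$$\|\mathbb E_xg(x)-\nabla h_\lambda(\theta)\|\le\delta,\qquad\mathbb E_x\|g'(x)-g(x)\|^2\le4L\,R(\theta,\theta')+8\delta^2.\tag{5}$$

This lets us run a recursive estimator with a step size of order $1/L_1$.

---

**Algorithm 1** Long-step variance-reduced training

INPUT: $\theta_0$ and integers $T,B\ge1$. Set $\kappa=L/L_1$, $\tau=\lceil\sqrt{B/\kappa}\,\rceil$ and $b=\lceil2\kappa\tau\rceil$.

For $t=0,\dots,T-1$:

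1. Call the oracle at $\theta_t$ and define $g_t$ by (3).
2. If $\tau$ divides $t$, draw $B$ fresh samples from $\mathbf q$ and set $v_t=\frac1B\sum_ig_t(x_i)$.
3. Otherwise, draw $b$ fresh samples and set $v_t=v_{t-1}+\frac1b\sum_i\big(g_t(x_i)-g_{t-1}(x_i)\big)$.
4. Set $\theta_{t+1}=\theta_t-v_t/(2L_1)$.

OUTPUT: $\hat\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

---

**Theorem 4.2.** *For either regularizer and every $\lambda>0$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla h_\lambda(\hat\theta)\|^2\le\frac{4L_1\Delta}T+\frac{2\sigma^2}B+10\delta^2 .$$
*It makes $T$ oracle calls and at most $B+11T\min\{B,\sqrt{\kappa B}\}$ backward passes.*

**Corollary 4.2.1.** *Let $\lambda\le L_0^2/L_1$, $\eta\le\min\{L_0,L_1\Delta/L_0\}$ and $\epsilon\le\lambda\eta^2/(60L_0^2)$. Then $O(L_1\Delta/\eta^2)$ oracle calls and $O(Q_*)$ backward passes give $\mathbb E\|\nabla h_\lambda(\hat\theta)\|^2\le\eta^2$.*

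These three statements are proved in Appendix B.

**Remark 4.2.2.** *The error floor $10\delta^2=20L_0^2\epsilon/\lambda$ has the same order as in [1], so the faster rate does not require a more accurate discriminator. Its constant is independent of the supports, whereas the KL bound in [1, Appendix G] has a factor that can grow with their sizes.*

### 4.1 The Sinkhorn divergence

To reduce the bias of $h_\lambda$, one subtracts a self-transport term. Take the KL regularizer, $c(z,y)=\frac12\|z-y\|^2$ on $\mathbb R^d$, and a finitely supported $\mathbf q$. Let $h^{\rm s}(\theta)$ be the regularized cost of transporting $\mathbf q$ to itself under $c(G_\theta(x),G_\theta(x'))$. Up to scaling and an additive constant, the Sinkhorn divergence [15] is
$$\hat h_\lambda=2h_\lambda-h^{\rm s}.$$
The loss written in [1] omits the entropy from each term. We keep it, because the plan-weighted gradients used in [1, Algorithm 2] are those of $\hat h_\lambda$.

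The minus sign reverses the inequality of Theorem 3.1, so a new argument is needed. We show that self-transport moves mass only a distance of order $\sqrt{\lambda d}$, which cancels the factor $1/\lambda$ in the curvature. Let $DG_\theta(x)$ be the Jacobian in $\theta$, and set
$$\Psi_\theta(x,x')=2\,DG_\theta(x)^\top\big(G_\theta(x)-G_\theta(x')\big).$$
Define $g^{\rm s}$ by (3) for the self-transport problem, with $\Psi_\theta$ in place of $\nabla_\theta c_\theta$. The estimator $2g-g^{\rm s}$ uses two oracle calls per step and still takes one backward pass per sample.

**Theorem 4.3.** *Suppose in addition that $\|DG_\theta(x)\|\le L_G$, and that $\Psi_\theta$ is bounded by $L_0$ and $L_1$-Lipschitz in $\theta$. Put $\hat L_1=4(L_1+dL_G^2)$, and let $\Delta$ bound the initial suboptimality of $\hat h_\lambda$. Then Theorem 4.2 holds for $\hat h_\lambda$ and the estimator $2g-g^{\rm s}$, with $2T$ oracle calls, after replacing $(L_1,L,\sigma,\delta)$ by $(\hat L_1,\,3L+\hat L_1,\,3L_0,\,3\delta)$ in both the algorithm and the bound.*

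See Appendix C for the proof.

## 5 A matching lower bound

Consider a randomized algorithm that knows $c,\mathbf p,\mathbf q,\lambda,\theta_0$ and accesses the generator in two ways.

- A *forward call* at $\theta$ returns $G_\theta(x)$ for every $x$. This determines the exact discriminator.
- A *backward call* at $(\theta,x,a)$ returns $DG_\theta(x)^\top a$, for any chosen $a\in\mathbb R^d$.

Algorithm 1 can be run in this model with $T$ forward calls.

**Theorem 5.1.** *There is a universal $c_0>0$ with the following property. Let $0<\lambda,\Delta\le L_0^2/L_1$ and $0<\eta\le c_0L_1\Delta/L_0$. Fix any finite budget of forward calls. For every randomized algorithm that respects this budget and makes at most $c_0Q_*$ backward calls, there is an instance satisfying Assumption 1 on which its output obeys*
$$\mathbb E\|\nabla h_\lambda(\hat\theta)\|>\eta .$$
*The instance has finite supports, the KL regularizer and the squared Euclidean cost. It also satisfies the hypotheses of Theorem 4.3 with $dL_G^2\le L_1$, and $\mathbb E\|\nabla\hat h_\lambda(\hat\theta)\|>\eta$.*

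The proof, in Appendix D, builds a chain of stages. In each stage the plan selects a descent direction that is spread over about $L_0^2/\eta^2$ groups of latent points. The plan switches to the next stage after the parameter travels a distance of order $(\eta+\sqrt{\lambda L_1})/L_1$. The number of stages times the number of groups is of order $Q_*$.

**Remark 5.1.1.** *As usual for dimension-free lower bounds, the number of parameters grows with the budgets. The theorem concerns backward passes. We make no optimality claim about the work inside the discriminator.*

## References

[1] M. Sanjabi, J. Ba, M. Razaviyayn, J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. NeurIPS, 2018. arXiv:1802.08249.

[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[3] A. Houdard, A. Leclaire, N. Papadakis, J. Rabin. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542.

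[4] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.

[7] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[8] Z. Allen-Zhu, Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.

[9] Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. ICML, 2017.

[10] A. D. Nguyen, A. Yurtsever, S. Sra, K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657.

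[11] J. Mairal. Optimization with first-order surrogate functions. ICML, 2013.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[14] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[15] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[16] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. NeurIPS, 2016.

## A Proofs of Theorem 3.1 and Corollary 3.1.1

*Proof of Theorem 3.1.* Let $\zeta=\theta'-\theta$, and let $\mathcal G(\theta)$ be the claimed gradient. Strong convexity of $H(\cdot,\theta')$ and $L_1$-smoothness of $H(\pi^*(\theta),\cdot)$ give
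$$h_\lambda(\theta')+\frac\lambda2\|\pi^*(\theta)-\pi^*(\theta')\|_{\mathbf q}^2\le H(\pi^*(\theta),\theta')\le h_\lambda(\theta)+\langle\mathcal G(\theta),\zeta\rangle+\frac{L_1}2\|\zeta\|^2.\tag{6}$$
Adding (6) to its version with $\theta$ and $\theta'$ exchanged yields
$$\lambda\|\pi^*(\theta)-\pi^*(\theta')\|^2_{\mathbf q}\le2L_0\|\zeta\|+L_1\|\zeta\|^2.$$
Thus $\pi^*$ and $\mathcal G$ are continuous. The same two inequalities give
$$\langle\mathcal G(\theta'),\zeta\rangle-\tfrac{L_1}2\|\zeta\|^2\le h_\lambda(\theta')-h_\lambda(\theta)\le\langle\mathcal G(\theta),\zeta\rangle+\tfrac{L_1}2\|\zeta\|^2,$$
so $\nabla h_\lambda=\mathcal G$. Adding $\frac{L_1}2\|\zeta\|^2$ to both ends of (6) proves (4). $\square$

*Proof of Corollary 3.1.1.* Let $\alpha\le1/L_1$ be the step size, $\nabla_t=\nabla h_\lambda(\theta_t)$, and $\bar g_t$ the conditional mean of the estimator. By (6), the conditional expected change of $h_\lambda$ is at most
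$$-\alpha\langle\nabla_t,\bar g_t\rangle+\tfrac{L_1\alpha^2}2(\|\bar g_t\|^2+\sigma^2)\le\tfrac\alpha2\big(\delta^2-\|\nabla_t\|^2+L_1\alpha\sigma^2\big).$$
Summing bounds the average of $\mathbb E\|\nabla_t\|^2$ by $2\Delta/(\alpha T)+L_1\alpha\sigma^2+\delta^2$. Now substitute $\alpha$. $\square$

## B Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.2.1

*Proof of Lemma 4.1.* For any kernel, feasible or not, define
$$\mathcal L(\pi)=H(\pi,\theta)+\mathbb E_x\sum_y\pi_x(y)\psi(y)-\mathbb E_{\mathbf p}\psi .$$
For $m\ge0$ we have $f_\lambda(v)\ge mv-\lambda m\log m$ for KL, and $f_\lambda(v)\ge mv-\lambda m^2/2$ for norm-2. Taking $m=\pi_x(y)/\mathbf p_y$ shows that (2) is at most $\mathcal L(\pi)$. The kernel $\pi^\psi$ minimizes the $\lambda$-strongly convex function $\mathcal L$, and $\mathcal L(\pi^*)=h_\lambda(\theta)$. Therefore
$$\tfrac\lambda2\|\pi^\psi-\pi^*\|_{\mathbf q}^2\le h_\lambda(\theta)-\mathcal L(\pi^\psi)\le\epsilon .$$

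Let $g_*$ and $g_*'$ be defined as in (3), but with the optimal kernels. The last display gives $\|g-g_*\|_{L^2(\mathbf q)}\le\delta$, and likewise at $\theta'$. This proves the bias bound. By Assumption 1 and Cauchy–Schwarz,
$$\|g_*'-g_*\|_{L^2(\mathbf q)}\le L_1\|\theta'-\theta\|+L_0\|\pi^*(\theta')-\pi^*(\theta)\|_{\mathbf q}\le\sqrt{2LR(\theta,\theta')} .$$
Hence $\|g'-g\|_{L^2(\mathbf q)}^2\le(\sqrt{2LR}+2\delta)^2\le4LR+8\delta^2$. $\square$

*Proof of Theorem 4.2.* Write $\nabla_t=\nabla h_\lambda(\theta_t)$, $R_t=R(\theta_t,\theta_{t+1})$ and $E_t=\mathbb E\|v_t-\mathbb E_xg_t(x)\|^2$. Substituting the update into (4) gives
$$h_\lambda(\theta_{t+1})+R_t\le h_\lambda(\theta_t)+\frac{\|v_t-\nabla_t\|^2-\|\nabla_t\|^2}{4L_1}.$$
Since $\mathbb E\|v_t-\nabla_t\|^2\le2E_t+2\delta^2$, summing over $t<T$ yields
$$\sum_t\mathbb E\|\nabla_t\|^2+4L_1\sum_t\mathbb ER_t\le4L_1\Delta+2\sum_tE_t+2T\delta^2.\tag{7}$$

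If $\tau$ divides $t$, then $E_t\le\sigma^2/B$. Otherwise the new estimation error is conditionally centered, because the samples are drawn after the oracle answers. By (5),
$$E_t\le E_{t-1}+(4L\,\mathbb ER_{t-1}+8\delta^2)/b .$$
Each increment contributes to at most $\tau$ of the $E_t$, and $\tau/b\le1/(2\kappa)\le1/2$. Thus
$$\sum_tE_t\le T\sigma^2/B+2L_1\sum_t\mathbb ER_t+4T\delta^2 .$$
On substituting into (7), the finite terms $\mathbb ER_t$ cancel. Dividing by $T$ proves the bound.

If $B\le\kappa$, then $\tau=1$ and there are $TB$ backward passes. Otherwise $B/\tau\le\sqrt{\kappa B}$ and $b\le5\sqrt{\kappa B}$, so their number is at most $(1+T/\tau)B+2Tb\le B+11T\sqrt{\kappa B}$. $\square$

*Proof of Corollary 4.2.1.* Take $T=\lceil12L_1\Delta/\eta^2\rceil$ and $B=\lceil6L_0^2/\eta^2\rceil$. Each of the three error terms is then at most $\eta^2/3$. The hypotheses give $\eta^2\le L_1\Delta$ and $\kappa\le2L_0^2/(\lambda L_1)$, so $T\min\{B,\sqrt{\kappa B}\}=O(Q_*)$. They also give $\eta(\eta+\sqrt{\lambda L_1})\le2L_1\Delta$, so $B=O(Q_*)$. $\square$

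## C Proof of Theorem 4.3

Write $c(x,x')=\frac12\|G_\theta(x)-G_\theta(x')\|^2$. Its gradient is $\frac12(\Psi_\theta(x,x')+\Psi_\theta(x',x))$, so Theorem 3.1 applies to $h^{\rm s}$. The optimal joint distribution $P$ is unique and therefore symmetric. The entropic optimality conditions then give $P(x,x')=a(x)a(x')e^{-c(x,x')/\lambda}$ for some positive function $a$.

**Step 1: self-transport is local.** Let $\Xi(t)=\sum_{x,x'}a(x)a(x')e^{-c(x,x')/t}$. The Fourier representation of the Gaussian gives
$$t^{-d/2}\,\Xi(t)=(2\pi)^{-d/2}\int e^{-t\|\omega\|^2/2}\Big|\sum_xa(x)e^{\mathrm i\langle\omega,G_\theta(x)\rangle}\Big|^2d\omega,$$
which is nonincreasing in $t$. Differentiating at $t=\lambda$, where $\Xi(\lambda)=1$, gives $\mathbb E_Pc\le\lambda d/2$.

**Step 2: a lower curvature bound.** Let $c'$ and $P'$ correspond to $\theta'=\theta+\zeta$. Since $P$ and $P'$ have the same marginals,
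$$\mathcal J:=\sum(P-P')(c'-c)=\lambda\sum(P-P')\log\frac P{P'}\ge2\lambda\sum\frac{(P-P')^2}{P+P'} .$$
The inequality holds because the logarithmic mean is at most the arithmetic mean. Cauchy–Schwarz now gives $\mathcal J\le\frac1{2\lambda}\sum(P+P')(c'-c)^2$.

With $\rho=2L_G\|\zeta\|$, we have $|c'-c|\le\rho\sqrt{2\min\{c,c'\}}+\rho^2/2$. Step 1, applied at both parameters, gives $\mathcal J\le\rho^2\big(\sqrt d+\rho/(2\sqrt\lambda)\big)^2$. By $L_1$-smoothness of the costs,
$$\langle\nabla h^{\rm s}(\theta')-\nabla h^{\rm s}(\theta),\zeta\rangle\ge-\mathcal J-L_1\|\zeta\|^2 .$$
Apply this on $k$ equal pieces of the segment, sum, and let $k\to\infty$. The left side is then bounded below by $-(L_1+4dL_G^2)\|\zeta\|^2$. Integrating along the segment,
$$\mathcal D:=h^{\rm s}(\theta')-h^{\rm s}(\theta)-\langle\nabla h^{\rm s}(\theta),\zeta\rangle\ge-\tfrac12(L_1+4dL_G^2)\|\zeta\|^2 .$$

**Step 3: reduction to Theorem 4.2.** Let $R^{\rm s}$ be the analogue of $R$ for self-transport. Inequality (4) gives $R^{\rm s}\le L_1\|\zeta\|^2-\mathcal D$, so $R^{\rm s}-\mathcal D\le(2L_1+4dL_G^2)\|\zeta\|^2$. Adding twice (4) for $h_\lambda$ shows that (4) holds for $\hat h_\lambda$, with $\hat R=2R+R^{\rm s}$ and constant $\hat L_1$.

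By symmetry, $\mathbb E_P\Psi_\theta=\nabla h^{\rm s}(\theta)$, so the proof of Lemma 4.1 applies to $g^{\rm s}$. Thus $2g-g^{\rm s}$ has norm at most $3L_0$ and bias at most $3\delta$. Since $\|2u-v\|^2\le3(2\|u\|^2+\|v\|^2)$, its mean squared increment is at most $4(3L)\hat R+8(3\delta)^2$. The proof of Theorem 4.2 used only (4), (5), the variance bound and $\kappa\ge1$. All of these hold with the new constants. $\square$

## D Proof of Theorem 5.1

Notation introduced in this appendix is local to it. We build an instance with regularization weight $\ell>0$ and rescale it at the end.

### D.1 The construction

Fix integers $N,K\ge1$ and put $\mu=\max\{1,\ell\}$. Let $U$ be a matrix with orthonormal columns $e_{k,i},v_k\in\mathbb R^D$, where $1\le k\le N$ and $0\le i\le K$. Set
$$u_k=K^{-1/2}\sum_{i=1}^Ke_{k,i},\qquad\tilde u_k=u_k+\tfrac1{10}e_{k,0}.$$
From now on, $i$ ranges over $1,\dots,K$. Fix the following smooth functions on $[0,\infty)$, independently of all parameters.

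- $\beta$ is nonincreasing, equals 1 on $[0,\frac14]$, and vanishes on $[\frac13,\infty)$.
- $\Gamma$ is nondecreasing, is constant near 0, vanishes on $[\frac12,\infty)$, and has $\Gamma'\ge1$ on $[\frac14,\frac13]$.
- $\Phi$ is nondecreasing, is constant near 0, vanishes on $[4,\infty)$, and has $\Phi'\ge1$ on $[\frac13,3]$.
- $\Lambda$ is nondecreasing, vanishes on $[0,1]$, and has $\Lambda'=3$ on $[2,\infty)$.

Let $\chi:\mathbb R\to\mathbb R$ be smooth and bounded, with $\chi(t)=t$ for $|t|\le2\sqrt K$, $|\chi'|\le1$ and $|\chi''|\le1/K$. Let $\rho(z)=\|z\|^2/2$ for $\|z\|\le2$, and $\rho(z)=2\|z\|-2$ otherwise. Choose universal constants $A_1,A_2$ with
$$\sum_{j\ge1}e^{80-A_1(\sqrt{1+j}-1)}\le\tfrac1{40},\qquad A_2=1+\|\beta'\|_\infty(2A_1+4\|\Phi\|_\infty).$$

The parameter is $\theta=(z,s_1,\dots,s_N)\in(\mathbb R^D)^{N+1}$, with $\theta_0=0$. Define
$$r_k=\|s_k-v_k\|,\quad a_k=\beta(r_k),\quad\beta_k=\beta(\|z-\tilde u_k\|),\quad P_k=(1-a_k)(a_{k+1}+a_{k-1}\beta_k),$$
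where $a_0=1$ and $a_{N+1}=0$. One can read $a_k=1$ as "stage $k$ is complete". Let $a=(a_1,\dots,a_N)$, and let $\mathbf 1_{<k}\in\mathbb R^N$ be the indicator of the first $k-1$ coordinates. Put
$$\gamma_k=\sqrt{1+\|a-\mathbf 1_{<k}\|^2},\qquad w_k^0=\frac{e^{-A_1\gamma_k}}{\sum_le^{-A_1\gamma_l}},$$
$$F_0=\rho(z)+\sum_k\big[\Lambda(\|s_k\|)+A_2\Gamma(r_k)+P_k\Phi(r_k)\big],\qquad f_{i,k}=-\mu\log w_k^0-\chi\big(\sqrt K\langle e_{k,i},z\rangle\big).$$
Finally, define
$$F=F_0+W,\qquad W=-\frac\ell K\sum_i\log\Big(\frac1N\sum_ke^{-f_{i,k}/\ell}\Big),\qquad w_{i,k}=\frac{e^{-f_{i,k}/\ell}}{\sum_le^{-f_{i,l}/\ell}} .$$

We realize $F$ as a transport loss. Let $\mathbf q$ be uniform on the pairs $(i,j)\in[K]\times[N]$. Let $\mathbf p$ be uniform on $y_1,\dots,y_N\in\mathbb R^{N+2}$, where $y_l$ is $-M$ times the $l$-th coordinate vector. With the index $l+j$ taken modulo $N$, set
$$G_\theta(i,j)=\Big(\frac{(f_{i,l+j})_{l=1}^N}M,\ \frac{iN+j}M,\ \sqrt{M^2+2F_0-M^{-2}\textstyle\sum_kf_{i,k}^2}\Big).\tag{8}$$
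The $f_{i,k}$ are bounded and $F_0$ is bounded below, uniformly in $U$ and $D$. Hence the radicand is at least $M^2/2$ for large $M$. The middle entry makes $G_\theta$ one-to-one, as assumed in [1].

Expanding the square, $\frac12\|G_\theta(i,j)-y_l\|^2$ equals $F_0+f_{i,l+j}$ plus a constant depending only on $(i,j)$. Without the data marginal constraint, the optimal kernel is therefore $\pi_{(i,j)}(y_l)=w_{i,l+j}$. Averaging over $j$ shows that this kernel is feasible. Thus $h_\ell=F+\text{constant}$.

### D.2 Regularity and stationary points

We will use the quantities $\xi_i=\sqrt K\max_k|\langle e_{k,i},z\rangle|$. By orthonormality,
$$\frac1K\sum_i\xi_i^2\le\|z\|^2.\tag{9}$$

**Lemma D.1.** *There is a universal $C\ge1$ such that each $\nabla(F_0+f_{i,k})$ has norm at most $C(\sqrt N+\sqrt K+\mu)$ and is $C\mu$-Lipschitz. Moreover, $F(0)-\inf F\le CN$.*

*Proof.* The functions $\beta_k$ have disjoint supports, so at most one of them is nonzero near any point. The terms of $F_0-\rho$ that contain no $\beta_k$ have bounded gradient blocks, and a block-tridiagonal Hessian with bounded blocks. Hence $\nabla F_0$ has norm $O(\sqrt N)$ and is $O(1)$-Lipschitz.

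As a function of $a$, each $\gamma_k$ has gradient and Hessian of norm at most 1. So $\log w_k^0$ has gradient norm at most $2A_1$ and Hessian norm at most $2A_1+A_1^2$. Each $a_j$ depends only on $s_j$, so these bounds remain $O(1)$ in $\theta$. The $\chi$ term has gradient norm at most $\sqrt K$ and Hessian norm at most 1. This proves the first claim.

Deleting the $\chi$ terms changes $W$ by at most $\frac1K\sum_i\xi_i\le\|z\|$, and leaves
$$\ell\log N-\ell\log\sum_k(w_k^0)^{\mu/\ell}.$$
This expression is constant if $\ell\ge1$. If $\ell<1$, the sum lies in $[N^{-1/\ell},1]$, so the expression varies by at most $\log N$. The second claim now follows from $F_0(0)\le0$, $F_0\ge\rho(z)-O(N)$ and $\rho(z)\ge\|z\|-\frac12$. $\square$

**Lemma D.2.** *If $\|\nabla F(\theta)\|\le1/20$, then $a_N=1$.*

*Proof.* **Step 1: $\|z\|\le2$.** The vector
$$\bar u:=-\nabla_zW=K^{-1/2}\sum_{i,k}w_{i,k}\,\chi'\big(\sqrt K\langle e_{k,i},z\rangle\big)e_{k,i}$$
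has norm at most 1. If $\|z\|>2$, all $\beta_k$ vanish nearby. Then $\|\nabla_zF\|\ge2-1$, a contradiction.

**Step 2: $a=\mathbf 1_{<k}$ for some $k\le N+1$.** Treating the $a_j$ as free variables,
$$\partial_{a_j}W=\frac{\mu A_1}K\sum_{i,k}(w_{i,k}-w_k^0)\,\partial_{a_j}\gamma_k .$$
If $\ell\le1$, this is at most $2A_1$ in absolute value. If $\ell>1$, then $w_{i,\cdot}$ is obtained from $w^0$ by changing each logit by at most $\xi_i/\ell$. Softmax is 1-Lipschitz from the sup norm to the $\ell_1$ norm, so $\|w_{i,\cdot}-w^0\|_1\le\xi_i/\ell$. By (9) we again get $|\partial_{a_j}W|\le2A_1$. In both cases, $|\partial_{a_j}F|\le2A_1+4\|\Phi\|_\infty$.

For $r_j>0$ let $n_j=(s_j-v_j)/r_j$. Then
$$\langle\nabla_{s_j}F,n_j\rangle=\langle\nabla\Lambda(\|s_j\|),n_j\rangle+A_2\Gamma'(r_j)+P_j\Phi'(r_j)+\beta'(r_j)\,\partial_{a_j}F.$$
The first three terms are nonnegative. For the first, note that $\langle s_j,s_j-v_j\rangle\ge0$ when $\|s_j\|\ge1$. If $r_j\in[\frac14,\frac13]$, the sum is at least 1 by the choice of $A_2$. This is impossible, so $a_j\in\{0,1\}$.

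Suppose $a_j=0$ and $P_j\ge1$. Then $r_j>\frac13$ and the last term vanishes. If $r_j\le3$, the third term is at least 1. If $r_j>3$, then $\|s_j\|>2$, and the first term is at least $3(\|s_j\|-1)/(\|s_j\|+1)\ge1$. Both cases are impossible. Hence
$$a_j=0\ \Longrightarrow\ P_j<1.\tag{10}$$
In particular, $a_j=0$ implies $a_{j+1}=0$. This proves the step.

**Step 3: $k=N+1$.** Suppose $k\le N$, so that $\gamma_l=\sqrt{1+|l-k|}$. By (9), at most a fraction $1/400$ of the indices $i$ have $\xi_i>40$. For every other $i$ and every $l\ne k$,
$$f_{i,l}-f_{i,k}\ge\mu A_1(\gamma_l-1)-80\ge\ell\big(A_1(\gamma_l-1)-80\big).$$
The choice of $A_1$ gives $1-w_{i,k}\le1/20$ for these $i$. Since $\|z\|\le2$, all the factors $\chi'$ in $\bar u$ equal 1. Therefore
$$\|\bar u-u_k\|^2\le\frac2K\sum_i(1-w_{i,k})^2\le\frac1{100}.$$

When $a=\mathbf 1_{<k}$, the only $\beta_l$ with a nonzero coefficient in some $P_l$ is $\beta_k$. As $\Phi\le0$ and $\beta'\le0$, we have $\nabla_zF=z-\bar u+\omega(z-\tilde u_k)$ for some $\omega\ge0$. Thus
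$$(1+\omega)\|z-\tilde u_k\|=\|\nabla_zF+\bar u-\tilde u_k\|\le\tfrac1{20}+\tfrac1{10}+\tfrac1{10}=\tfrac14 .$$
So $\beta_k=1$ and $P_k=1$, while $a_k=0$. This contradicts (10). $\square$

### D.3 Counting backward calls

**Lemma D.3.** *Let $U$ be a uniformly random $D\times J$ matrix with orthonormal columns. A procedure makes at most $S$ adaptive requests, each of the form $U^\top z$ or $U\alpha$. Suppose $D\ge S+200SJ$. Then, with probability at least $1/2$, every requested $z$ satisfies*
$$\operatorname{dist}(UU^\top z,V)\le\|z\|/8,$$
*where $V$ is the span of the vectors $U\alpha$ returned before that request.*

*Proof.* Condition on the procedure's random bits. Let $\mathcal S$ be the span of $V$ and the earlier vectors $z$. An orthogonal map that fixes $\mathcal S$ pointwise preserves all earlier answers. By induction over the requests, the conditional law of $U$ is invariant under such maps.

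Whenever a requested $z$ lies outside $\mathcal S$, record its normalized component $y_t$ orthogonal to $\mathcal S$. Invariance gives $\mathbb E[\|U^\top y_t\|^2\mid\text{past}]\le J/(D-S)$. By Markov's inequality, $\sum_t\|U^\top y_t\|^2\le1/100$ with probability at least $1/2$.

The $y_t$ are orthonormal, and each requested $z$ can be written as $v+y$, with $v\in V$ and $y$ in their span. On the above event, $\|U^\top y\|\le\|y\|/10$, so
$$\|z\|\ge\|(I-UU^\top)y\|\ge\sqrt{0.99}\,\|y\|.$$
Hence $\|UU^\top z-v\|=\|U^\top y\|\le\|z\|/8$. $\square$

**Lemma D.4.** *Let $U$ be uniformly random. Suppose an algorithm makes fewer than $NK/1600$ backward calls and has a fixed budget of forward calls. If $D$ is large enough, its output has $a_N=0$ with probability at least $1/2$.*

*Proof.* We simulate the algorithm using only the requests of Lemma D.3. The simulator maintains subspaces $\mathcal A_i\subset\operatorname{span}\{e_{k,i}:k\le N\}$, initially zero. Let $\Pi$ be the orthogonal projection onto $\mathcal A=\bigoplus_i\mathcal A_i$. Let $m\in\{0,\dots,N\}$ be the largest index such that $\|\Pi u_k\|\ge1/40$ for all $k\le m$. Before each call, the returned vectors span
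$$V=\mathcal A+\operatorname{span}\{\tilde u_k,v_k:k\le m\}.$$

At each call, and at the output, the simulator requests $U^\top z,U^\top s_1,\dots,U^\top s_N$. These determine all the values in (8), so forward calls are answered exactly.

The true answer to a backward call at the latent point $(i,j)$ is a linear combination of $\nabla F_0,\nabla f_{i,1},\dots,\nabla f_{i,N}$ with known coefficients. The simulator handles it in three steps.

1. The $\chi$ terms contribute one vector in $\operatorname{span}\{e_{k,i}:k\le N\}$, with known coefficients. The simulator requests this vector and adds it to $\mathcal A_i$.
2. It computes the other terms after replacing $a_k$, $\Gamma(r_k)$ and $P_k$ by zero for $k>m$. This needs only the vectors $\tilde u_k,v_k$ with $k\le m$.
3. It updates $m$, which depends only on known coefficients, and requests any newly needed $\tilde u_k,v_k$.

Each backward call raises $\dim\mathcal A$ by at most one. Consequently,
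$$\sum_k\|\Pi u_k\|^2=\frac1K\sum_{i,k}\|\Pi e_{k,i}\|^2=\frac{\dim\mathcal A}K<\frac N{1600},$$
so $m<N$ throughout. The number of requests is bounded independently of $D$, so Lemma D.3 applies. We claim that on its event, every queried point and the output satisfy
$$r_k>\tfrac12\ \text{ for all }k>m,\qquad\|z-\tilde u_{m+1}\|>\tfrac12.\tag{11}$$

For $k>m$ we have $v_k\perp V$, so $|\langle s_k,v_k\rangle|\le\|s_k\|/8$. This gives $r_k^2\ge63/64$, which proves the first part.

Suppose the second part fails. Then $\|z\|\le2$, so some $z'\in V$ satisfies $\|z'-\tilde u_{m+1}\|\le3/4$. Removing its components along the $v_k$ does not increase this distance. We may therefore write
$$z'=z_{\mathcal A}+\sum_{k\le m}\alpha_k\tilde u_k,\qquad z_{\mathcal A}\in\mathcal A.$$
The coordinates along $e_{k,0}$ for $k\le m$ show that $\|\alpha\|\le7.5$. Hence $\|z_{\mathcal A}\|\le\frac34+8.5\sqrt{1.01}<10$. Also $\langle z_{\mathcal A},u_{m+1}\rangle=\langle z',u_{m+1}\rangle\ge\frac14$. Thus $\|\Pi u_{m+1}\|\ge1/40$, contradicting the definition of $m$. This proves (11).

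By (11), the functions $a_k$, $\Gamma(r_k)$ and $P_k$ with $k>m$ vanish near every queried point. All simulated answers are therefore exact, and the simulated run coincides with the true run. At the output, (11) and $m<N$ give $a_N=0$. $\square$

### D.4 Rescaling

With $C$ from Lemma D.1, set
$$\bar\eta=40\eta,\quad\varrho=\frac{3C(\bar\eta+\sqrt{\lambda L_1})}{L_1},\quad\ell=\frac\lambda{\bar\eta\varrho},\quad K=\Big\lfloor\frac{L_0^2}{9C^2\bar\eta^2}\Big\rfloor,\quad N=\Big\lfloor\frac\Delta{3C\bar\eta\varrho}\Big\rfloor .$$
For small enough $c_0$, the hypotheses give $\bar\eta\le L_1\Delta/(18C^2L_0)\le L_0/(18C^2)$. Together with $\sqrt{\lambda L_1}\le L_0$, this implies $N,K\ge1$. Hence $NK$ is at least a universal multiple of $Q_*$. Decreasing $c_0$ if needed, we have $c_0Q_*<NK/1600$.

Replace $G_\theta$ by $\sqrt{\bar\eta\varrho}\,G_{\theta/\varrho}$, and $y_l$ by $\sqrt{\bar\eta\varrho}\,y_l$. Then
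$$h_\lambda(\theta)=\bar\eta\varrho\,F(\theta/\varrho)+\text{constant}.$$
We verify Assumption 1 using Lemma D.1 and the bound $\bar\eta\mu\le\max\{\bar\eta,\sqrt{\lambda L_1}/(3C)\}$.

- The cost gradients are Lipschitz with constant $C\bar\eta\mu/\varrho\le L_1$.
- Their norms are at most $C\bar\eta(\sqrt N+\sqrt K+\mu)\le L_0$, because each of the three terms is at most $L_0/3$. For the first term, $C^2\bar\eta^2N\le L_1\Delta/9\le L_0^2/9$.
- The initial suboptimality is at most $C\bar\eta\varrho N\le\Delta/3$.

By Lemmas D.2 and D.4, $\|\nabla h_\lambda(\hat\theta)\|>\bar\eta/20=2\eta$ with probability at least $1/2$. Averaging over $U$, some fixed $U$ gives $\mathbb E\|\nabla h_\lambda(\hat\theta)\|>\eta$.

It remains to treat $\hat h_\lambda$. In (8), the Jacobian, its Lipschitz constant and all differences $G_\theta(x)-G_\theta(x')$ are $O(1/M)$, uniformly in $\theta$, $U$ and $D$. So $h^{\rm s}$, $\nabla h^{\rm s}$, $\Psi_\theta$ and the Lipschitz constant of $\Psi_\theta$ are all $O(M^{-2})$. Choose $M$ large before drawing $U$. Then the hypotheses of Theorem 4.3 hold with $dL_G^2\le L_1$, and $\|\nabla h^{\rm s}\|\le\eta$ everywhere. Therefore
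$$\mathbb E\|\nabla\hat h_\lambda(\hat\theta)\|\ge2\,\mathbb E\|\nabla h_\lambda(\hat\theta)\|-\eta>\eta.\qquad\square$$
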